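# SHARP CONTROL CONDITIONS ON THE MANN PARAMETER IN VISCOSITY APPROXIMATION FOR FINITELY MANY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung proved strong convergence of a cyclic viscosity scheme whose Mann parameters $\beta_n$ tend to $0$. We study how far this assumption can be relaxed. Let $N\ge2$ and $\sup\beta_n<1$. The scheme converges in all uniformly smooth spaces, for all $N$-tuples of nonexpansive mappings satisfying Bauschke's fixed point condition and all viscosity parameters satisfying Jung's control conditions, if and only if no set $\{n:\beta_n\ge\delta\}$, $\delta>0$, is piecewise syndetic. Necessity comes from an example on a renorming of $\ell_2$, whose cyclic products are unequal. A second example, in a reflexive space with a uniformly Gâteaux differentiable norm, has equal cyclic products. It shows that for each constant $\beta\in(0,1)$ and all large $N$, Jung's main theorem becomes false if $\beta_n\to0$ is replaced by $\beta_n\equiv\beta$.

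## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Banach space $E$, the mappings $T_1,\dots,T_N:C\to C$ are nonexpansive, and $f:C\to C$ is a contraction with constant $\kappa<1$. Indices of the mappings are read modulo $N$. We write
$$F=\bigcap_{i=1}^N Fix(T_i),\qquad S_n=T_{n+N}\cdots T_{n+1}.$$
For $x_0\in C$, $\alpha_n\in(0,1)$ and $\beta_n\in[0,1)$, our subject is the scheme
$$y_n=\beta_nx_n+(1-\beta_n)T_{n+1}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\tag{IS}$$

When $\beta_n=0$ and $f$ is constant, this is Bauschke's cyclic version [1] of Halpern's iteration [8]. General contractions were introduced by Moudafi [11] and Xu [18]. For $N=1$, Kim and Xu [10] added the Mann step, with $\beta_n\to0$. Still for $N=1$, Yao, Chen and Yao [19] proved convergence in uniformly smooth spaces assuming only $\alpha_n\to0$, $\sum\alpha_n=\infty$ and
$$0<\liminf\beta_n\le\limsup\beta_n<1;\tag{H}$$
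see also Suzuki [16]. For one mapping, then, persistent averaging helps: it removes all conditions on the variation of $\{\alpha_n\}$.

Jung [9] treated $N>1$, using the following conditions:

- (i) $S_0=S_1=\dots=S_{N-1}$;
- (ii) $Fix(S_n)=F\neq\emptyset$ for all $n$ (Bauschke's condition);
- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $|\alpha_{n+N}-\alpha_n|\le o(\alpha_{n+N})+\sigma_n$, where $\sigma_n\ge0$ and $\sum\sigma_n<\infty$;
- (B1) $\beta_n\to0$;
- (B2) $\sum|\beta_{n+N}-\beta_n|<\infty$.

His main theorem [9, Theorem 3.1] concerns reflexive spaces with a uniformly Gâteaux differentiable norm whose weakly compact convex sets have the fixed point property. It gives strong convergence to a point of $F$ under (i), (ii), (C1), (B1) and asymptotic regularity, that is, $\|x_{n+N}-x_n\|\to0$. His Corollary 3.1, for uniformly smooth spaces, replaces asymptotic regularity by (C3) and (B2).

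Later work on related schemes includes convergence for families of mappings in Hilbert spaces [2], rates of asymptotic regularity for slowly varying families [3], and sharp Hilbert space thresholds in the regime corresponding to $\beta_n\to1$ [14]. To our knowledge, it has not been decided whether the passage from (H) for one mapping to (B1) for several mappings is necessary.

In this paper we show that, for several mappings, averaging can destroy convergence. Call a sequence of nonnegative numbers *intermittent* if for all $\delta>0$ and $L\in\mathbb N$ there is $M$ such that any $M$ consecutive terms include $L$ consecutive terms smaller than $\delta$.

For $\sup\beta_n<1$, we prove that (i) and (B2) can be deleted from Jung's corollary and that (B1) can be weakened to intermittency (Theorem 3.1). For $N\ge2$, the resulting statement fails for every other such sequence $\{\beta_n\}$ (Theorem 3.2). In the wider class of spaces of Jung's main theorem, (H) cannot replace (B1) even when (i) is kept (Theorem 3.3).

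## 2. PRELIMINARIES AND LEMMAS

We denote the normalized duality mapping by $J$. A uniformly smooth space is reflexive, its duality mapping is single valued and uniformly norm continuous on bounded sets, and its nonempty bounded closed convex sets have the fixed point property for nonexpansive mappings; see [5, 7].

Let $E$ be uniformly smooth and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The ultrapower $E_{\mathcal U}\supset E$ is uniformly smooth, and it is uniformly convex if $E$ is. Its duality mapping satisfies $\langle[v_i],J[w_i]\rangle=\lim_{\mathcal U}\langle v_i,Jw_i\rangle$. Each $T_j$ extends termwise to a nonexpansive self-mapping of the convex set $C_{\mathcal U}$. The letter $F$ will always denote the original subset of $C$.

An *interval* is a finite set of consecutive nonnegative integers. A set is *piecewise syndetic* if, for some $L$, there are arbitrarily long intervals in which it meets every subinterval of length $L$. Thus $\{\beta_n\}$ is intermittent exactly when no set $\{n:\beta_n\ge\delta\}$, $\delta>0$, is piecewise syndetic.

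A *Banach limit* is a shift invariant mean $\mu$ on $\ell_\infty$. We write its value at $\{a_k\}$ as $\mu_ka_k$. An ultrafilter limit of averages over intervals whose lengths tend to infinity is a Banach limit.

We shall use four known lemmas.

**Lemma 2.1.** *In a smooth Banach space,*
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.$$

**Lemma 2.2** ([17]). *Let $s_n,\gamma_n\ge0$ and $\lambda_n\in[0,1]$, with $\sum\lambda_n=\infty$ and $\sum\gamma_n<\infty$. If $s_{n+1}\le(1-\lambda_n)s_n+\gamma_n$ for all large $n$, then $s_n\to0$.*

**Lemma 2.3** ([4]). *Let $T$ be a nonexpansive self-mapping of a bounded convex set in a normed space, and let $z_{n+1}=b_nz_n+(1-b_n)Tz_n$ with $b_n\in[0,1]$. If $\sum b_n(1-b_n)=\infty$, then $\|z_n-Tz_n\|\to0$.*

**Lemma 2.4.** *Let $E$ be a Banach space.*

(a) (Šmulian; see [5, Section II.6]) *Suppose that $g_n-h_n\to0$ weak-star whenever $g_n,h_n$ are unit functionals with $\|g_n+h_n\|\to2$. Then the norm of $E$ is uniformly Gâteaux differentiable.*

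(b) (García-Falset [6]) *Let $R(E)$ be the supremum of $\liminf\|x+x_n\|$ over all points $x$ and all weakly null sequences $\{x_n\}$ in the unit ball. If $R(E)<2$, then every nonempty weakly compact convex subset of $E$ has the fixed point property for nonexpansive mappings.*

## 3. MAIN RESULTS

The limit of (IS) is identified by the following theorem of Xu, applied to $S_0$.

**Theorem X** ([18]; compare [9, Theorem J]). *If $E$ is uniformly smooth and (ii) holds, there is a unique $q=Q(f)\in F$ such that*
$$\langle f(q)-q,J(p-q)\rangle\le0\qquad(p\in F).\tag{3.1}$$

We first study the scheme without its viscosity term. Minimizing an asymptotic distance function is a method of Reich [12], and the use of Banach limits for Halpern's iteration is due to Shioji and Takahashi [13]. The new point is to carry information from the intervals where averaging is negligible to all other indices.

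**Proposition 3.1.** *Let $E$ be uniformly smooth, assume (ii), and put $q=Q(f)$, $u=f(q)$. Let $z_0\in C_{\mathcal U}$ and*
$$z_{n+1}=b_nz_n+(1-b_n)T_{n+1}z_n,\qquad0\le b_n\le b<1.\tag{3.2}$$
*If the sequence $e_n=\|z_{n+1}-T_{n+1}z_n\|$ is intermittent, then every Banach limit $\mu$ satisfies*
$$\mu_k\langle u-q,J(z_{kN}-q)\rangle\le0.$$

*Proof.* For $p\in F$, the distances $\|z_n-p\|$ decrease to a limit $r(p)$. Put $S=S_0$ and $Z_k=z_{kN}$. The bounded sequence
$$\varepsilon_k=\|Z_{k+1}-SZ_k\|\le e_{kN}+\dots+e_{kN+N-1}$$
is intermittent. Call a Banach limit $\nu$ *quiet* if $\nu_k\varepsilon_k=0$. Quiet Banach limits exist: average over longer and longer intervals on which $\varepsilon_k$ is smaller and smaller. Fix $\lambda>0$.

STEP 1. *We find one point of $F$ that is optimal for all quiet Banach limits.* For quiet $\nu$, define
$$G_\nu(c)=\nu_k\|Z_k-c\|^2+\lambda\|q-c\|^2\qquad(c\in C).$$
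This function is continuous, convex and coercive. Since $\|Z_{k+1}-Sc\|\le\varepsilon_k+\|Z_k-c\|$ and $Sq=q$, we have $G_\nu(Sc)\le G_\nu(c)$. Its minimizers therefore form a nonempty bounded closed convex $S$-invariant set, which meets $Fix(S)=F$.

On $F$ we have $G_\nu=r^2+\lambda\|q-\cdot\|^2$, independently of $\nu$. Hence a single point $p=p_\lambda\in F$ minimizes every $G_\nu$ over $C$. Comparison with $q$ gives
$$\lambda\|p-q\|^2\le r(q)^2.\tag{3.3}$$

Translate so that $p=0$, until the last paragraph of the proof. Put $\psi_k=JZ_k+\lambda Jq$, and let $K$ be the closed convex cone generated by $C$. For $c\in C$, the right derivative of $s\mapsto G_\nu(sc)$ at $0$ is nonnegative. By Lemma 2.1 and the uniform continuity of $J$, it equals $-2\nu_k\langle c,\psi_k\rangle$. Thus
$$\nu_k\langle v,\psi_k\rangle\le0\quad\text{for all }v\in K\text{ and all quiet }\nu.\tag{3.4}$$

STEP 2. *We compare $\psi_k$ with $\psi_{k+1}$ near the origin.* Let
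$$\omega(s)=s\sup\{\|Jx-Jx'\|:\ \|x\|\le\|z_0\|+\|q\|,\ \|x-x'\|\le s\},$$
where $x,x'\in E_{\mathcal U}$. Then $\omega$ is nondecreasing and $\omega(s)=o(s)$ as $s\to0$. For $y\in C$ and $T=T_{n+1}$,
$$2\langle Tz_n-Ty,Jz_{n+1}\rangle-\|z_{n+1}\|^2\le\|Tz_n-Ty\|^2\le\|z_n-y\|^2\le\|z_n\|^2-2\langle y,Jz_n\rangle+2\omega(\|y\|).$$
Consequently
$$\langle Ty,Jz_{n+1}\rangle\ge\langle y,Jz_n\rangle-\omega(\|y\|)-\eta_n,\tag{3.5}$$
where $\eta_n=\frac12(\|z_n\|^2+\|z_{n+1}\|^2)-\langle Tz_n,Jz_{n+1}\rangle\ge0$. By (3.2),
$$(1-b_n)\langle Tz_n,Jz_{n+1}\rangle\ge\|z_{n+1}\|^2-b_n\|z_n\|\,\|z_{n+1}\|.$$
Since $\|z_n\|$ converges and $b_n\le b<1$, it follows that $\eta_n\to0$.

Inequality (3.5) also holds, with $\eta_n=0$, for the constant sequence $q$ in place of $\{z_n\}$. Apply both versions along one cycle, noting that $\|T_iy\|\le\|y\|$. We obtain numbers $0\le\eta'_k\to0$ such that
$$\langle Sy,\psi_{k+1}\rangle\ge\langle y,\psi_k\rangle-N(1+\lambda)\omega(\|y\|)-\eta_k'\qquad(y\in C).\tag{3.6}$$

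STEP 3. *We find $v\in K$ for which $h_k=\langle v,\psi_k\rangle$ satisfies*
$$\mu_k\langle u,\psi_k\rangle\le\mu_kh_k,\qquad\liminf_k(h_{k+1}-h_k)\ge0.\tag{3.7}$$
Choose $s_i,t_i\in(0,1)$ tending to $0$ so that
$$\rho_i=\frac{N(1+\lambda)\,\omega(s_i\|u\|)}{s_it_i}\to0.$$
Since $s_iu\in C$, the contraction principle gives $c_i\in C$ with $c_i=t_is_iu+(1-t_i)Sc_i$. Then $\|c_i\|\le s_i\|u\|$. After passing to a subsequence, $v_i=c_i/s_i$ converges weakly to some $v\in K$. By (3.6),
$$\langle v_i,\psi_{k+1}-\psi_k\rangle\ge t_i\big(\langle u,\psi_{k+1}\rangle-\langle v_i,\psi_k\rangle-\rho_i\big)-\eta_k'/s_i.\tag{3.8}$$
Apply $\mu$, divide by $t_i$ and let $i\to\infty$. Since $x\mapsto\mu_k\langle x,\psi_k\rangle$ is a bounded linear functional, this proves the first part of (3.7).

For the second part, take a subsequence of indices $k$ that realizes the lower limit and along which $\psi_{k+1}-\psi_k$ converges weakly, say to $\chi$. For fixed $i$, (3.8) gives $\langle v_i,\chi\rangle\ge-Bt_i$, with $B$ independent of $i$. Hence $\langle v,\chi\rangle\ge0$, as required.

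STEP 4. *We show that $\limsup h_k\le0$.* Otherwise $h_k\ge2\gamma>0$ for infinitely many $k$. By (3.7), there are then arbitrarily long intervals on which $h_k\ge\gamma$. By intermittency, for every $l$ one of them contains an interval of length $l$ on which $\varepsilon_k<1/l$. Averaging over these smaller intervals produces a quiet $\nu$ with $\nu_kh_k\ge\gamma$. This contradicts (3.4).

Steps 3 and 4 give $\mu_k\langle u,\psi_k\rangle\le0$. Undoing the translation and using (3.1), we get
$$\mu_k\langle u-p,J(Z_k-p)\rangle\le\lambda\langle u-p,J(p-q)\rangle=\lambda\langle u-q,J(p-q)\rangle-\lambda\|p-q\|^2\le0.$$
Let $\lambda\to\infty$. By (3.3), $p_\lambda\to q$, and the uniform continuity of $J$ finishes the proof. ∎

**Theorem 3.1.** *Let $E$ be uniformly smooth. Assume (ii), (C1), (C3) and $b=\sup\beta_n<1$. Then the sequence generated by (IS) converges strongly to $Q(f)$ in each of the following cases:*

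(a) *$\{\beta_n\}$ is intermittent;*

(b) *$E$ is also uniformly convex;*

(c) *$N=1$.*

*Proof.* Put $q=Q(f)$, $u=f(q)$ and $a_n=\langle u-q,J(x_n-q)\rangle$.

STEP 1. *Basic estimates.* We have $\|y_n-q\|\le\|x_n-q\|$ and
$$x_{n+1}-q=\big[\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(y_n-q)\big]+\alpha_n(u-q).$$
The bracket has norm at most $(1-(1-\kappa)\alpha_n)\|x_n-q\|$. By induction, $\|x_n-q\|\le\max\{\|x_0-q\|,\|u-q\|/(1-\kappa)\}$. By Lemma 2.1,
$$\|x_{n+1}-q\|^2\le(1-(1-\kappa)\alpha_n)\|x_n-q\|^2+2\alpha_na_{n+1}.\tag{3.9}$$

STEP 2. *Given $\varepsilon>0$, there is $M$ such that every $n\ge M$ has some $1\le L\le M$ with $\frac1L\sum_{k<L}a_{n+kN}<\varepsilon$.* Suppose not. Then there are $n_i\ge i$ for which these means are at least $\varepsilon$ for all $L\le i$. We may take all $n_i$ congruent modulo $N$. Since (ii) is invariant under cyclic relabelling, we may suppose that $T_{n_i+1}=T_1$.

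Put $z_n=[x_{n_i+n}]\in C_{\mathcal U}$ and $b_n=\lim_{\mathcal U}\beta_{n_i+n}$. As $\alpha_n\to0$, (3.2) holds, and $e_n=b_n\|z_n-T_{n+1}z_n\|$. We check that $\{e_n\}$ is intermittent.

In case (a), take $M'$ corresponding to $\delta$ and $L$ for $\{\beta_n\}$, and fix $m$. Each interval $[n_i+m,n_i+m+M')$ contains $L$ consecutive indices with $\beta_n<\delta$. Their position in the interval takes finitely many values, so one position occurs on a set in $\mathcal U$. Thus $[m,m+M')$ contains $L$ consecutive indices with $b_n\le\delta$. Hence $\{b_n\}$ and $\{e_n\}$ are intermittent.

In case (b), $\|z_n-q\|$ converges and $\|T_{n+1}z_n-q\|\le\|z_n-q\|$. Uniform convexity gives $\|z_n-T_{n+1}z_n\|\to0$ along any subsequence on which $b_n$ stays away from $0$. So $e_n\to0$.

In case (c), either $\sum b_n(1-b_n)<\infty$, so that $b_n\to0$, or Lemma 2.3 applies on $\{z\in C_{\mathcal U}:\|z-q\|\le\|z_0-q\|\}$. Again $e_n\to0$.

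All Cesàro means of $\langle u-q,J(z_{kN}-q)\rangle=\lim_{\mathcal U}a_{n_i+kN}$ are at least $\varepsilon$. This contradicts Proposition 3.1.

STEP 3. *We conclude by summation by parts.* By Step 2, every progression $n,n+N,\dots$ with $n\ge M$ splits into blocks of at most $M$ terms, on each of which $a$ has mean below $\varepsilon$. Hence, for one sufficiently large $L$,
$$\bar a_n:=\frac1L\sum_{k<L}a_{n+kN}\le2\varepsilon\qquad(n\ge M).$$
Define
$$g_n=\frac1L\sum_{k<L}\sum_{l<k}a_{n+lN},\qquad H_n=\sum_{j<N}\alpha_{n+j}\,g_{n+j+1},$$
all sums starting at $0$. Then $\{g_n\}$ is bounded, $H_n\to0$, and $a_n=\bar a_n+g_n-g_{n+N}$. Therefore
$$\alpha_na_{n+1}=\alpha_n\bar a_{n+1}+H_n-H_{n+1}+(\alpha_{n+N}-\alpha_n)g_{n+N+1}.$$
Since $\alpha_{n+N}\le\alpha_n+|\alpha_{n+N}-\alpha_n|$, condition (C3) implies $|\alpha_{n+N}-\alpha_n|\le o(\alpha_n)+2\sigma_n$ for large $n$. With $s_n=\|x_n-q\|^2+2H_n$, inequality (3.9) now gives, for large $n$,
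$$s_{n+1}\le(1-(1-\kappa)\alpha_n)s_n+5\varepsilon\alpha_n+4\|g\|_\infty\sigma_n.$$
Apply Lemma 2.2 to $(s_n-5\varepsilon/(1-\kappa))^+$. It shows that $\limsup\|x_n-q\|^2\le5\varepsilon/(1-\kappa)$. As $\varepsilon$ is arbitrary, $x_n\to q$. ∎

The next theorem shows that, for each $N\ge2$, one family of mappings defeats all the remaining sequences $\{\beta_n\}$.

**Theorem 3.2.** *Let $N\ge2$ and $\varepsilon>0$. There exist a uniformly smooth space $E$ that is $(1+\varepsilon)$-isomorphic to $\ell_2$, a unit functional $\varphi$, and nonexpansive mappings $T_1,\dots,T_N:E\to E$ satisfying (ii) with $F=\{0\}$, such that the following holds.*

*If $\sup\beta_n<1$ and $\{\beta_n\}$ is not intermittent, then there is $\{\alpha_n\}$ satisfying (C1) and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, hence (C3), for which (IS) diverges for every $x_0$ and every contraction $f$ with $\varphi(f(0))>0$. If moreover some set $\{n:\beta_n\ge\delta\}$, $\delta>0$, is infinite with bounded gaps, as happens under (H), then every $\{\alpha_n\}$ satisfying (C1) has this property.*

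*Proof.* STEP 1. *The space.* Put $w_k=\varepsilon^22^{-k-1}/N$. Consider the Hilbert space of points $x=(t,\xi)$, where $t\in\mathbb R$ and $\xi=(\xi_{j,k})_{j\in\mathbb Z_N,\,k\ge0}$, with
$$|x|^2=t^2+\sum_{j,k}w_k\xi_{j,k}^2.$$
Let $B$ be its unit ball. The set $D=\{(0,\xi):\sup|\xi_{j,k}|\le1\}$ is compact, convex, symmetric and contained in $\varepsilon B$. Let $E$ be the same space with unit ball $B+D$. Then $\|x\|\le|x|\le(1+\varepsilon)\|x\|$.

The dual norm is the Hilbert norm plus a continuous seminorm. If unit functionals $g_n,h_n$ satisfy $\|g_n+h_n\|\to2$, then $|g_n|+|h_n|-|g_n+h_n|\to0$. This gives $g_n/|g_n|-h_n/|h_n|\to0$, and hence $g_n-h_n\to0$. So $E^*$ is uniformly convex and $E$ is uniformly smooth.

For $r\ge0$, the inequality $\|x\|\le r$ says that $x$ is within Hilbert distance $r$ of $rD$. That is,
$$\|x\|\le r\iff t^2+\sum_{j,k}w_k\big((|\xi_{j,k}|-r)^+\big)^2\le r^2.\tag{3.10}$$
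In particular,
$$\|x\|\ge|t|,\quad\text{with equality exactly when }\sup|\xi_{j,k}|\le|t|.\tag{3.11}$$
Set $\varphi(x)=t$.

STEP 2. *The mappings.* Let $a=(1,(a_{j,k}))$ with $a_{j,k}=1-\frac1{k+1}$, so that $\|a\|=1$. Put $\psi(x)=(1-\|a-x\|)^+$ and
$$T_i(t,\xi)=\Big(\frac{t+\psi(x)}2,\ \xi'\Big),\qquad\xi'_{i,0}=0,\quad\xi'_{i,k+1}=\xi_{i-1,k},\quad\xi'_{j,k}=t\ \ (j\ne i).$$
Then $T_i0=0$.

Let $x-y=(s,\eta)$ and $r=\|x-y\|\ge|s|$. The square of the first coordinate of $T_ix-T_iy$ is at most $((|s|+r)/2)^2\le(s^2+r^2)/2$. Its other coordinates equal to $0$ or $s$ contribute nothing to the sum in (3.10). The shifted coordinates contribute at most $(r^2-s^2)/2$, because $w_{k+1}=w_k/2$. Thus $\|T_ix-T_iy\|\le r$.

STEP 3. *Condition (ii).* A fixed point of some $S_n$ lies on a cycle $x^l=T_lx^{l-1}$, $l\in\mathbb Z_N$. By (3.11), $0\le\psi(x)\le t^+$. So each $T_i$ halves a negative first coordinate and sends a first coordinate $t\ge0$ into $[t/2,t]$. On the cycle, all first coordinates therefore have one value $t\ge0$, and $\psi(x^l)=t$.

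Induction on $k$ gives $\xi^l_{l,k}=0$ for all $l$ and $k$. If $t>0$, then $\|a-x^l\|=1-t$, and (3.11) yields $1-\frac1{k+1}\le1-t$ for all $k$. This is impossible. So $t=0$, and all $x^l$ vanish.

STEP 4. *Averaged orbits that stay away from $0$.* Let $b=\sup\beta_n<1$. Fix $\delta\in(0,1)$ and $L$. Call an interval $I=[n_0,n_1)$ *active* if each of its subintervals of length $L$ contains an $n$ with $\beta_n\ge\delta$. We find $t>0$, depending only on $b,\delta,L$, such that every active interval carries points $z_{n_0},\dots,z_{n_1}$ with
$$z_{n+1}=\beta_nz_n+(1-\beta_n)T_{n+1}z_n,\qquad\|z_n\|=\varphi(z_n)=t.\tag{3.12}$$

Define numbers $p_{j,k}(n)\in[0,1]$ by $p_{j,k}(n_0)=0$ for $k\ge0$, and
$$p_{j,k}(n+1)=\begin{cases}\beta_np_{j,k}(n)+(1-\beta_n)p_{j-1,k-1}(n),&j\equiv n+1,\\ \beta_np_{j,k}(n),&j\not\equiv n+1,\end{cases}$$
with the convention $p_{j,-1}(n)=1$. For $k\ge0$, put $P_k(n)=\sup\{p_{j,l}(n):j\in\mathbb Z_N,\ l\ge k\}$. Clearly $P_{k+1}(n+1)\le P_k(n)$.

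Suppose that $n>n_0$ and $\beta_n\ge\delta$, and let $l\ge k+2$. If $j\not\equiv n+1$, then $p_{j,l}(n+1)\le bP_k(n-1)$. If $j\equiv n+1$, then $j\not\equiv n$ because $N\ge2$, and so
$$p_{j,l}(n+1)=\beta_n\beta_{n-1}p_{j,l}(n-1)+(1-\beta_n)p_{j-1,l-1}(n)\le\theta P_k(n-1),$$
where $\theta=1-\delta(1-b)\in(b,1)$. Hence $P_{k+2}(n+1)\le\theta P_k(n-1)$.

Every $L+1$ consecutive steps in $I$ contain such a pair of steps. Also $P_k(n)=0$ when $n-n_0\le k$. Therefore
$$P_k(n)\le\theta^{\lfloor k/(L+1)\rfloor}\qquad(n_0\le n\le n_1).$$
Choose $t\in(0,\frac12]$ with $t\,\theta^{\lfloor k/(L+1)\rfloor}\le\frac1{k+1}$ for all $k$, and set
$$z_n=\big(t,\ (t-tp_{j,k}(n))_{j,k}\big).$$
By (3.11), $\|z_n\|=t$. The $(j,k)$ coordinate of $a-z_n$ is
$$1-t+tp_{j,k}(n)-\tfrac1{k+1}\in[-t,1-t].$$
So $\|a-z_n\|=1-t$ and $\psi(z_n)=t$. Thus $T_{n+1}$ preserves the first coordinate of $z_n$, and the recursion for $p$ gives (3.12).

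STEP 5. *Divergence.* If $\{\beta_n\}$ is not intermittent, then for some $\delta$ and $L$ there are arbitrarily long active intervals. Passing to subintervals, choose disjoint active intervals $I_1<I_2<\cdots$ with $|I_l|\ge2^l$. Let $\alpha_n=2^{-n-2}+1/|I_l|$ on $I_l$, and $\alpha_n=2^{-n-2}$ elsewhere. This sequence satisfies (C1), has bounded variation, and satisfies
$$\sum_{n\in I_l}\alpha_n\ge1\qquad\text{for all }l.\tag{3.13}$$
In the case of bounded gaps, all intervals are active for a suitable $L$. We can then choose the $I_l$ to satisfy (3.13) for any given $\{\alpha_n\}$ with (C1).

Suppose that $x_n\to x$. By (IS), $(1-\beta_n)(T_{n+1}x-x)\to0$, so $x\in F$ and $x=0$. On $I_l$, take the points $z_n$ of Step 4 and put $d_n=\|x_n-z_n\|^2$. Since $\|y_n-z_{n+1}\|\le\|x_n-z_n\|$, Lemma 2.1 gives
$$d_{n+1}\le(1-\alpha_n)^2d_n+2\alpha_n\langle f(x_n)-z_{n+1},J(x_{n+1}-z_{n+1})\rangle.$$
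By (3.12), $Jz_n=t\varphi$. As $l\to\infty$, uniformly for $n\in I_l$, both $d_n$ and $d_{n+1}$ tend to $t^2$, and the pairing tends to $t^2-t\varphi(f(0))$. For large $l$, therefore,
$$d_{n+1}-d_n\le-\alpha_n\,t\,\varphi(f(0))\qquad(n\in I_l).$$
Sum over $I_l$. The left side tends to $0$ as $l\to\infty$, while by (3.13) the right side is at most $-t\varphi(f(0))<0$. This is a contradiction. ∎

Together, the two theorems give the exact condition.

**Corollary 3.1.** *Let $N\ge2$ and $0\le\beta_n\le b<1$. The following are equivalent.*

(a) *The sequence (IS) converges strongly to $Q(f)$ for every uniformly smooth $E$, all $C$, $f$ and $x_0$, all nonexpansive $T_1,\dots,T_N$ satisfying (ii), and all $\{\alpha_n\}$ satisfying (C1) and (C3).*

(b) *For no $\delta>0$ is $\{n:\beta_n\ge\delta\}$ piecewise syndetic.*

**Remark 3.1.** Under (B2), each subsequence $\{\beta_{kN+j}\}_k$ converges, so (b) is equivalent to Jung's condition (B1). In general, (b) is not a matter of size or density. By the Chinese remainder theorem, it holds if $\beta_n=1/2$ for squarefree $n$, a set of density $6/\pi^2$, and $\beta_n=1/(n+2)$ otherwise. It fails if $\beta_n\ge10^{-6}$ at every millionth index.

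The mappings of Theorem 3.2 do not satisfy (i). Our second example meets every hypothesis of [9, Theorem 3.1] except (B1).

**Theorem 3.3.** *There exist a reflexive space $E$ with a uniformly Gâteaux differentiable norm, whose nonempty weakly compact convex sets have the fixed point property, and a point $u\in E$, such that the following holds.*

*For every $\beta\in(0,1)$ and all sufficiently large $N$, there are nonexpansive $T_1,\dots,T_N:E\to E$ with $F=\{0\}$ and $S_n\equiv0$ for all $n$, so that (i) and (ii) hold. For $x_0=u$, $f\equiv u$, $\beta_n\equiv\beta$ and any $\{\alpha_n\}$ satisfying (C1), the sequence (IS) is asymptotically regular, but $\|x_n\|=1$ for all $n$.*

*If $\beta\ge11/12$, one may take $N=3$ and $T_iT_j\equiv0$ for all $i,j$.*

*Proof.* STEP 1. *The space.* Put $\theta=0.99$ and fix $A\in\mathbb N$ with $\theta^A\le0.01$. Let $X=\mathbb R\oplus_2\ell_2(\mathbb Z_3\times\{0,1,\dots\})$, with points $x=(t,\tau)$ and standard basis $e,e_{j,k}$. Define an equivalent norm by
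$$|x|=\max\Big\{\sup_{j,k}|t-1.8\,\tau_{j,k}|,\ \ \sup_{j,k}|0.9\,t-1.9\,\tau_{j,k}|,\ \ \frac{\|x\|_2}{\sqrt{A+1}}\Big\}.$$
Note that $|t|\le|x|$, $|e|=1$ and $|e_{j,k}|=1.9$. With $d_k=10^{-4}2^{-k}$, let $E$ be $X$ under the norm whose dual is
$$\|g\|_*^2=0.99\,|g|_*^2+0.01\,g(e)^2+\sum_{j,k}d_k\,g(e_{j,k})^2.$$
Then $0.99|g|_*^2\le\|g\|_*^2\le1.003|g|_*^2$. So $E$ is reflexive, and the distortion between the two norms is less than $1.01$.

For unit functionals $g,h$,
$$4-\|g+h\|_*^2\ge0.01\,(g-h)(e)^2+\sum_{j,k}d_k\,(g-h)(e_{j,k})^2.$$
By Lemma 2.4(a), the norm of $E$ is uniformly Gâteaux differentiable.

Now let $|x|\le1$, and let $x_n=(t_n,\tau^n)$ be weakly null with $|x_n|\le1$. Each coordinate of $x_n$ tends to $0$, and $\limsup\|\tau^n\|_\infty\le1/1.9$. The coordinates of $x$ are arbitrarily small outside a finite set. Hence the three terms defining $|x+x_n|$ have upper limits at most $1+\frac{18}{19}$, $1.9$ and $\sqrt2$. It follows that $R(E)\le1.01\cdot\frac{37}{19}<2$, and Lemma 2.4(b) gives the fixed point property.

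STEP 2. *Three curves.* For $s\in[0,1]$, let $c_k(s)$ be the length of $[0,s]\cap[\theta^{k+A},\theta^k]$. For $j\in\mathbb Z_3$, put
$$\Gamma_j(s)=se+\sum_kc_k(s)e_{j,k},\qquad\gamma_j(s)=0.99\,\Gamma_j(s)+0.01\,se.$$
If $s'<s$, the numbers $c_k(s)-c_k(s')$ lie in $[0,s-s']$ and have sum at most $A(s-s')$. Hence $|\Gamma_j(s)-\Gamma_j(s')|\le s-s'$. For every functional $g$, it follows that
$$g(\gamma_j(s)-\gamma_j(s'))\le(s-s')\big(0.99|g|_*+0.01|g(e)|\big)\le(s-s')\|g\|_*.$$
So $\gamma_j:[0,1]\to E$ is $1$-Lipschitz, with $\gamma_j(0)=0$.

Let $\Delta$ be the triangle with vertices $v_j=\gamma_j(1)$, and let $u$ be its barycenter. The functional $x\mapsto t$ has norm $1$, so $\Delta$ lies on the unit sphere. Let $Z\subset\Delta$ consist of the points whose barycentric coordinates $\lambda_j$ are all at most $2/5$. We claim that
$$\|z-\gamma_j(s)\|\ge1\qquad(z\in Z,\ 0\le s\le1).\tag{3.14}$$

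This is clear for $s=0$. For $s>0$, choose $k$ with $\theta s<\theta^k\le s$. Then $c_k(s)=c_k(1)\ge0.99^2s$. The functional $g(x)=t-1.8\,\tau_{j,k}$ satisfies $\|g\|_*\le1+2d_k\le1+0.04s$. On the other hand,
$$g(z-\gamma_j(s))=1-s+1.8\cdot0.99\,(1-\lambda_j)\,c_k(1)\ge1-s+1.08\cdot0.99^3s\ge1+0.04s.$$
This proves (3.14).

STEP 3. *The mappings.* Define
$$G_j(x)=\gamma_j\big((1-\operatorname{dist}(x,Z))^+\big).$$
Each $G_j$ is nonexpansive and equals $v_j$ on $Z$. By (3.14), it vanishes on all three curves. Thus $G_j0=0$ and $G_iG_j\equiv0$.

Let $V$ be the linear isometry with $Ve=e$ and $Ve_{j,k}=e_{j+1,k}$. It permutes the curves, so $G_1V^mG_1\equiv0$ for all $m\ge0$.

Give $\Delta$ the Euclidean metric of barycentric coordinates. On $\Delta$, the mapping $\beta I+(1-\beta)V$ fixes $u$ and multiplies distances by $\sqrt{1-3\beta(1-\beta)}<1$. The viscosity step does not increase the distance to $u$. Since $Z$ is a neighborhood of $u$ in $\Delta$, there is $m=m(\beta)$ such that any $m$ or more consecutive steps of (IS) with the mapping $V$ carry $\Delta$ into $Z$.

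For $N\ge2m+2$, put $T_1=T_{m+2}=G_1$ and let all other $T_i$ equal $V$. Every $S_n$ contains two factors $G_1$, so $S_n\equiv0$ and $F=\{0\}$. Starting from $u\in Z$, induction shows that $G_1$ is only ever applied at points of $Z$, and that every $x_n$ lies in $\Delta$.

For $\beta\ge11/12$, take instead $N=3$ and $T_j=G_j$. Then
$$\tfrac25\beta^2\ge\tfrac13,\qquad\tfrac25\beta^3+1-\beta\le\tfrac25.$$
As long as $x_n\in Z$, its coordinates obey
$$\lambda_j(n+1)=\tfrac13\alpha_n+(1-\alpha_n)\big(\beta\lambda_j(n)+(1-\beta)\mathbf 1_{j\equiv n+1}\big).$$
Induction gives $\lambda_j(n)\le\frac25\beta^{r}$, where $r\in\{0,1,2\}$ and $r\equiv n-j$. So every $x_n$ lies in $Z$. In both cases, $\|x_n\|=1$ for all $n$.

STEP 4. *Asymptotic regularity.* In both cases $x_{n+1}=W_{n+1}x_n+O(\alpha_n)$, where $\{W_n\}$ is $N$-periodic and each $W_n$ is either $\beta I+(1-\beta)V$ or $x\mapsto\beta x+(1-\beta)v_j$. These are strict contractions of $\Delta$ in its Euclidean metric. The Euclidean distances $D_n$ from $x_n$ to $x_{n+N}$ therefore satisfy $D_{n+1}\le\varrho D_n+o(1)$ for some $\varrho<1$. Hence $\|x_{n+N}-x_n\|\to0$. ∎

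**Remark 3.2.** (1) Theorem 3.1(a) contains Corollary 3.1 of Jung [9]. It removes (i) and (B2) and weakens (B1). Theorem 3.1(c) contains the convergence theorem of Kim and Xu [10] for nonexpansive mappings.

(2) By Theorem 3.2, the theorem of Yao, Chen and Yao [19] does not extend to two mappings satisfying (ii). This remains so for $\alpha_n=1/(n+2)$, any constant $\beta\in(0,1)$, and norms arbitrarily close to a Hilbert norm. For the same mappings, (IS) converges when $\beta_n\equiv0$. Parts (b) and (c) of Theorem 3.1 show that such an example needs both a second mapping and the failure of uniform convexity.

(3) It is known that averages of nonexpansive mappings may fail to detect common fixed points outside strictly convex spaces; see, for instance, Suzuki's semigroup example [15]. In Theorems 3.2 and 3.3 this happens in smooth spaces, and for mappings whose unaveraged cyclic products have only the common fixed point.

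(4) Corollary 3.1 is a statement about families satisfying (ii). We have not determined whether adding (i) allows more sequences $\{\beta_n\}$ in uniformly smooth spaces. Nor do we claim an exact criterion for the wider class of spaces in Theorem 3.3.
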